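# The exact value of adaptivity in Bayesian quadrature for Gaussian Processes with non-linear link-functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian quadrature integrates expensive functions with the help of a Gaussian Process (GP) model. For positive or bounded integrands, the GP is often passed through a non-linear link-function, and the nodes are chosen in response to the values already seen. Such adaptive rules do well in experiments, but existing guarantees do not show that they beat a good fixed set of nodes. This paper determines how much adaptivity can gain. For Matérn-type priors of any smoothness in any dimension, and for every link with a square-integrable derivative, we find the leading term of the minimal average-case error, including its constant. We do so for fixed nodes, for adaptive nodes, and for adaptive nodes with adaptive stopping. The three rates coincide. Adaptivity strictly improves the constant unless the derivative of the link has constant modulus, and one round of adaptation is optimal. The gain is below 1.89 for the square link and unbounded for the exponential link. For the threshold link, which yields failure probabilities, sequential rules improve the rate itself, and we find the optimal exponents. The proofs use classical Gaussian variance bounds, whose derivation resembles Integrated Gradient attribution for GPs.

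## 1 Introduction

Model evidences and failure probabilities are integrals of functions that can take hours to evaluate at a single point. The placement of the evaluations then dominates the cost of the computation.

Bayesian quadrature (O'Hagan, 1991) treats this placement as a design problem under a GP prior. If the integrand itself is Gaussian, the posterior variance of the integral does not depend on the observed values. A given number of nodes may then just as well be fixed in advance (Traub et al., 1988).

This argument fails when the integrand is modeled as a non-linear function of a GP. Gunter et al. (2014) use a square link, while Chai and Garnett (2019) consider exponential and probit links, among others. Their methods choose nodes adaptively and perform well empirically.

**Problem.** Kanagawa and Hennig (2019) proved consistency for a broad class of such methods, with rates that they describe as non-tight. Their bounds do not separate adaptive from non-adaptive rules. This leaves the question that motivates the methods: under a transformed GP prior, does adaptivity help, and by how much?

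**Contribution.** We answer this question for the asymptotic average-case error under Matérn-type priors. Theorem 1 gives the exact leading term for three classes of designs. The three constants are mixed norms of one random function, the derivative of the link along the latent process. Theorem 2 shows that a jump in the link opens a polynomial gap between non-adaptive and sequential designs, and identifies both rates.

We share our setting of GPs with link-functions with the work of Seitz (2022) on feature attribution. To average an Integrated Gradient (Sundararajan et al., 2017) of a transformed GP, Seitz moves the expectation inside the path integral and regresses the derivative process on the value that enters the link. Similar steps, on a path between two posterior draws, recover classical Gaussian variance bounds. These bounds reduce quadrature for a transformed GP to linear quadrature with a random weight, for all designs at once.

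**Related work.** For the identity link, the optimal order of convergence is classical (Ritter, 2000). Exact constants go back to Sacks and Ylvisaker (1966) on the interval. For lattice and locally lattice designs in higher dimensions, see Sobolev and Vaskevich (1997) and Stein (1995). We need a version for arbitrary nodes and fractional smoothness. We prove it by a subdivision argument modeled on the one used in quantization (Zador, 1982).

The result closest to Theorem 1 is due to Müller-Gronbach (2004), who approximates the terminal value of a scalar stochastic differential equation from point values of the driving Brownian motion. The three classes of designs and the form of the constants appear there, for dimension one and smoothness $1/2$. That setting has independent Brownian bridges between the nodes, which a general Matérn field lacks. Wasilkowski and Gao (1992) showed that adaptivity helps for univariate random functions with singularities. Fisher et al. (2020) obtain adaptivity from a non-stationary prior.

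For the threshold link, Bect et al. (2019) prove consistency of sequential GP designs, without rates. Bernard et al. (2022) find the optimal worst-case rate for Lipschitz functions. Ngo and Ogawa (2011) obtain the rate $n^{-3/4}$ for occupation times of scalar diffusions from equidistant observations. We know of no earlier matching average-case bounds for Matérn fields.

**Outline.** Section 2 recalls GP regression and linear quadrature, and Section 3 defines the classes of designs. Section 4 states the results, which Section 5 evaluates in examples. Section 6 discusses limitations. All proofs are in the appendices.

**Notation.** We write $\Omega=[0,1]^d$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Integrals in $x$ and $y$ run over $\Omega$ unless stated otherwise. The constants $c,C>0$ may change from line to line and do not depend on the budget or the design. The relation $a\asymp b$ means $ca\le b\le Ca$. For a function $M$, the Fourier multiplier with symbol $M$ is $M(D)$. Appendix A lists the main symbols.

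## 2 Gaussian Processes and linear quadrature

### 2.1 Gaussian Process regression

Let $f$ be a centered stationary GP on $\mathbb R^d$ with continuous paths and kernel

$$k(x-y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}S(\omega)\,d\omega .$$

Throughout, we assume that for some $s>d/2$ and $\sigma>0$,

$$S(\omega)\asymp\langle\omega\rangle^{-2s},\qquad \lim_{|\omega|\to\infty}|\omega|^{2s}S(\omega)=\sigma^2. \tag{1}$$

Every isotropic Matérn kernel with smoothness $\nu=s-d/2$ satisfies (1). We write $v=k(0)$ for the prior variance. The reproducing kernel Hilbert space is $H=H^s(\mathbb R^d)$, with norm $\|u\|_H=\|S^{-1/2}(D)u\|_{L^2}$. For a compactly supported finite signed measure $\mu$, the variance of $\int f\,d\mu$ is $\|S^{1/2}(D)\mu\|_{L^2}^2$.

Given its values on a finite set $X$, the process $f$ is again a GP. Its kernel $k_X$ does not depend on those values.

### 2.2 Weighted integrals

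For a weight $w\in L^2(\Omega)$, let $e(w,X)$ be the posterior standard deviation of $\int wf$. It has three standard representations (Ritter, 2000):

$$\begin{aligned}e(w,X)^2&=\iint w(x)w(y)k_X(x,y)\,dx\,dy\\&=\min_{a}\operatorname{Var}\Big(\int wf-\sum_{x\in X}a_xf(x)\Big)\\&=\sup\Big\{\Big(\int wu\Big)^2:\ \|u\|_H\le1,\ u|_X=0\Big\}.\end{aligned}\tag{2}$$

In particular, $e(\cdot,X)$ is a seminorm. We denote its bilinear form by $\langle\cdot,\cdot\rangle_X$.

For a cube $Q=x_Q+[0,h_Q]^d$, define the small grid

$$Z(Q)=x_Q+\frac{h_Q}{\lceil s\rceil}\{0,\dots,\lceil s\rceil-1\}^d .$$

Fix a smooth function $0\le b\le1$ with compact support in $(0,1)^d$ and $\int b\ge1/2$, and put $b_Q(x)=b((x-x_Q)/h_Q)$. We call $Q$ *empty* if its interior contains no point of $X$.

**Lemma 1.** *Consider a partition of $\Omega$ into finitely many cubes.*

*(a) If $X$ contains $Z(Q)$ for every cube $Q$ of the partition, then*
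$$e(w,X)^2\le C\sum_Qh_Q^{2\nu}\|w\|_{L^1(Q)}^2\le C\sum_Qh_Q^{2s}\|w\|_{L^2(Q)}^2 .$$

*(b) If all cubes have side $h$, then for every finite $X$,*
$$e(w,X)^2\ge c\,h^{2\nu}\sum_{Q\ \mathrm{empty}}\Big(\int b_Qw\Big)^2 .$$

Both estimates are standard, and Appendix B gives the short proofs. To describe exact constants we also need the periodic problem

$$T(n)^2=\inf\sum_{\eta\in2\pi\mathbb Z^d\setminus\{0\}}|\eta|^{-2s}\Big|\sum_{i=1}^na_ie^{-\mathrm i\eta\cdot x_i}\Big|^2,\qquad c_*=\inf_{n\ge1}n^{s/d}\,T(n). \tag{3}$$

The first infimum runs over nodes $x_i\in\Omega$ and real weights with $\sum a_i=1$. The number $c_*$ depends only on $s$ and $d$, and it is positive (Appendix D.1).

## 3 Adaptive quadrature with link-functions

Let $g:\mathbb R\to\mathbb R$ be a link-function, $m$ a prior mean and $\rho$ a probability density on $\Omega$. Both $m$ and $\rho$ are known, bounded and measurable. The target is

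$$I=\int g\big(m(x)+f(x)\big)\rho(x)\,dx .$$

An evaluation at $x$ returns the latent value $f(x)$. For an injective link, this is the same information as $g(m(x)+f(x))$. For the square link, it follows the convention of Gunter et al. (2014), who treat transformed observations as values of the latent GP. For the threshold link, the latent value is the output of the simulator.

**Definition 1.** A *design* selects nodes $x_1,\dots,x_N\in\Omega$ one at a time. Each node, and the decision to stop, is a measurable function of the values observed so far. With budget $n$, a design is

- *non-adaptive* if its nodes are deterministic and $N\le n$,
- *adaptive* if $N\le n$,
- *sequential* if $\mathbb EN\le n$.

The minimal errors $r_n^{\rm non}\ge r_n^{\rm ada}\ge r_n^{\rm seq}$ are the infima of $(\mathbb E(I-\hat I)^2)^{1/2}$ over the respective designs and over all estimators $\hat I$ based on their data.

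We write $X$ for the set of nodes and $\mathcal D$ for the data. The best estimator is the posterior mean, so the error of a design is $(\mathbb E\operatorname{Var}(I\mid\mathcal D))^{1/2}$. Additional evaluations cannot increase it.

We use one standard fact about such designs (Traub et al., 1988; Bect et al., 2019). Given $\mathcal D$, the process $f$ is Gaussian with kernel $k_X$, exactly as if the realized nodes had been fixed in advance.

## 4 Optimal quadrature for Gaussian Processes with non-linear link-functions

We call $g$ *regular* if it is locally absolutely continuous and

$$\int\rho(x)^2\,\mathbb E\big[g(m(x)+f(x))^2+g'(m(x)+f(x))^2\big]\,dx<\infty .$$

The square, exponential, probit, sigmoid and ReLU links are regular. For a regular link, the gradient of $I$ with respect to the path of $f$ is the random weight

$$w(x)=\rho(x)\,g'\big(m(x)+f(x)\big).$$

Given $\mathcal D$, write $f=\bar f+\zeta$, where $\bar f$ is the posterior mean, and let $\zeta'$ be an independent copy of $\zeta$. The path

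$$f_\theta=\bar f+\zeta\cos\theta+\zeta'\sin\theta,\qquad0\le\theta\le\pi/2,$$

leads from $f$ to an independent posterior draw, which serves as the baseline. Let $w_\theta$ be the weight evaluated at $f_\theta$. Integrating the gradient along this path gives the following.

**Lemma 2.** *For every regular link and every design, almost surely,*
$$\operatorname{Var}(I\mid\mathcal D)=\int_0^{\pi/2}\mathbb E\big[\langle w_0,w_\theta\rangle_X\mid\mathcal D\big]\sin\theta\,d\theta .$$
*Consequently, with $\bar w=\mathbb E[w\mid\mathcal D]$,*
$$e(\bar w,X)^2\le\operatorname{Var}(I\mid\mathcal D)\le\mathbb E\big[e(w,X)^2\mid\mathcal D\big]. \tag{4}$$

This is a posterior form of a classical Gaussian covariance identity and its variance bounds (Houdré and Pérez-Abreu, 1995). Appendix C derives it by the regression step of Seitz (2022). It is useful here because the two sides of (4) agree to leading order once a small share of the budget is spent on a uniform grid.

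Put

$$p=\frac{2d}{2s+d}=\frac d{\nu+d}\in(0,1).$$

**Theorem 1.** *Let $f$ satisfy (1) and let $g$ be regular. For each class $\bullet\in\{\mathrm{non},\mathrm{ada},\mathrm{seq}\}$,*
$$\lim_{n\to\infty}n^{s/d}\,r_n^\bullet=c_*\,\sigma\,A_\bullet(w),$$
*where the constants are as follows.*

| Class of designs | Constant |
|---|---|
| Non-adaptive | $A_{\rm non}(w)=\big(\int(\mathbb E\,w(x)^2)^{p/2}\,dx\big)^{1/p}$ |
| Adaptive | $A_{\rm ada}(w)=\big(\mathbb E\,(\int\lvert w(x)\rvert^p\,dx)^{2/p}\big)^{1/2}$ |
| Sequential | $A_{\rm seq}(w)=\big(\int\mathbb E\,\lvert w(x)\rvert^p\,dx\big)^{1/p}$ |

*The adaptive and sequential limits are attained by designs that evaluate a uniform pilot grid and then choose all remaining nodes at once.*

The proof is in Appendix D. The second stage places nodes with density proportional to $|W|^p$, where $W$ is the pilot estimate of $w$. The factor $c_*\sigma$ is common to all three classes, so it cancels from the gain due to adaptivity.

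**Corollary 1.** *Let $g$ be regular. If $|g'|$ is constant almost everywhere, the three constants are equal. Otherwise $A_{\rm seq}\le A_{\rm ada}<A_{\rm non}$. For $m=0$ the gains are as follows.*

| Link | Gain $A_{\rm non}/A_{\rm seq}$ |
|---|---|
| Square, $t^2$ | $2^{-1/2}\big(\sqrt\pi/\Gamma(\tfrac{p+1}2)\big)^{1/p}$ |
| Exponential, $e^t$ | $\exp\big((1-p/2)v\big)$ |
| Probit, $\Phi(t)$ | $(1+pv)^{1/(2p)}(1+2v)^{-1/4}$ |

*For the square link and arbitrary $m$, the gain is at most $\sqrt2\,e^{\gamma/2}<1.89$, where $\gamma$ is Euler's constant. For $g(t)=e^{at}$, $m=0$ and $\rho=1$, even $A_{\rm non}/A_{\rm ada}$ tends to infinity as $a\to\infty$.*

The threshold link is not regular. Its gradient is concentrated on a level set of $f$, which a sequential design can locate.

**Theorem 2.** *Let $f$ satisfy (1) with $\nu\ne1$, and suppose that $\kappa=\min(\nu,1)$ is smaller than $d$. Fix $\tau\in\mathbb R$ and let $I$ be the volume of $\{x\in\Omega:f(x)>\tau\}$. Then*
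$$r_n^{\rm non}\asymp n^{-\frac{s-\kappa/2}{d}},\qquad r_n^{\rm seq}\asymp n^{-\frac{s-\kappa/2}{d-\kappa}} .$$

The proof is in Appendix E. The first rate is slower than $n^{-s/d}$, and the second is faster because $s>d/2$. The next corollary shows that regularity is the exact condition for the non-adaptive rate of Theorem 1. It also gives a polynomial gap for an injective link.

**Corollary 2.** *Let $m=0$ and $\rho=1$.*

*(a) If $\mathbb E\,g(f(0))^2<\infty$ and $g$ is not almost everywhere equal to a regular link, then $n^{s/d}r_n^{\rm non}\to\infty$.*

*(b) Under the assumptions of Theorem 2 on $f$, the strictly increasing link $g(t)=t+\mathbf 1\{t>0\}$ has $r_n^{\rm non}\asymp n^{-(s-\kappa/2)/d}$, whereas $n^{s/d}r_n^{\rm seq}\to c_*\sigma$.*

Both corollaries are proved in Appendix F.

## 5 Examples

The numbers in this section are evaluations of the formulas above, not simulations.

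### 5.1 A Matérn field in the plane

Take $d=\nu=2$ and $m=0$, so that $s=3$ and $p=1/2$. The limit of $r_n^{\rm non}/r_n^{\rm seq}$ is:

| Link | $v=1$ | $v=4$ | $v=9$ |
|---|---|---|---|
| Square | 1.48 | 1.48 | 1.48 |
| Exponential | 2.12 | 20.1 | 854 |
| Probit | 1.14 | 1.73 | 2.63 |

All three links have the rate $n^{-3/2}$. For the threshold link, the non-adaptive rate is $n^{-5/4}$ and the sequential rate is $n^{-5/2}$.

### 5.2 The Ornstein–Uhlenbeck process

Take $d=s=1$. Nodes with gaps $h_i$ on the circle have squared periodic error $\sum h_i^3/12$, so $c_*=1/\sqrt{12}$. Together with $p=2/3$, this matches the constants of Müller-Gronbach (2004). Theorem 2 gives the non-adaptive rate $n^{-3/4}$, in agreement with Ngo and Ogawa (2011), and the sequential rate $n^{-3/2}$.

## 6 Discussion

For regular links, adaptivity changes the constant of Bayesian quadrature and leaves its rate intact. The size of the change depends strongly on the link. Under a squared GP prior, no acquisition rule can halve the asymptotic error of the best fixed design. Under an exponentiated prior, the gain can be arbitrarily large.

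**Limitations.** *Error criterion.* The results concern noiseless evaluations, large budgets and averages over the prior. They do not bound the gain at small budgets or on an atypical integrand. *Algorithms.* We determine the best possible error and do not analyze the greedy rules in current use. Our optimal designs use near-minimizers of (3), for which we give no efficient construction. *Thresholds.* Theorem 2 omits $\nu=1$ and the case $d=1$, $\nu>1$. It constrains the expected number of evaluations, and for a hard budget it only places $r_n^{\rm ada}$ between the two rates.

**Other directions.** Lemma 2 holds for other kernels too, but our treatment of the linear problem needs the polynomial spectral tail in (1). The squared exponential kernel therefore remains open. Non-local targets, such as outputs of differential equations with log-normal coefficients, are another natural extension.

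## A. List of symbols and notation

| Symbol | Meaning |
|---|---|
| $s$, $\nu=s-d/2$ | Sobolev order of the kernel and Matérn smoothness |
| $\sigma^2$, $v$ | Spectral tail constant and prior variance |
| $p$, $\beta$ | $2d/(2s+d)$ and $2s/d$, so that $p(1+\beta)=2$ |
| $X$, $N$, $\mathcal D$ | Nodes, number of evaluations and data |
| $e(w,X)$ | Posterior standard deviation of $\int wf$ for a fixed weight $w$ |
| $w$, $\bar w$ | Gradient $\rho\,g'(m+f)$ and its posterior mean |
| $x_Q$, $h_Q$, $Z(Q)$, $b_Q$ | Corner, side, grid and bump function of a cube |
| $\lVert w\rVert_*$ | $(\mathbb E\int w^2)^{1/2}$ |

## B. Proof of Lemma 1

(a) Let $|u|_{H^s(Q)}$ be the Sobolev–Slobodeckij seminorm. On the unit cube, the Bramble–Hilbert lemma gives a polynomial $P$ of degree less than $\lceil s\rceil$ with $\|u-P\|_{H^s}\le C|u|_{H^s}$. For fractional $s$, see Dupont and Scott (1980). Since $s>d/2$, we also have $\|u-P\|_\infty\le C|u|_{H^s}$.

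Such a polynomial is determined by its values on $Z(Q)$. If $u$ vanishes there, it follows that $\|P\|_\infty\le C|u|_{H^s}$. Rescaling gives

$$\|u\|_{L^\infty(Q)}\le Ch_Q^\nu\,|u|_{H^s(Q)}\qquad\text{whenever }u|_{Z(Q)}=0. \tag{5}$$

Moreover, $\sum_Q|u|_{H^s(Q)}^2\le C\|u\|_H^2$. The first inequality follows from the last line of (2) and Cauchy–Schwarz. The second uses $\|w\|_{L^1(Q)}^2\le h_Q^d\|w\|_{L^2(Q)}^2$.

(b) Let $u=\sum_{Q\ \rm empty}a_Qb_Q$, which vanishes on $X$. The bumps have disjoint supports, so

$$\|u\|_{H^t}^2\le Ch^{d-2t}\sum a_Q^2 \tag{6}$$

for $t=0$ and $t=\lceil s\rceil$. Hölder's inequality on the Fourier side extends this to $t=s$. Now take $a_Q=\int b_Qw$ and use $u$ as a test function in (2). ∎

## C. Proof of Lemma 2

All expectations here are conditional on $\mathcal D$. Put $g_x(t)=\rho(x)g(m(x)+t)$, fix $x,y\notin X$, and assume first that $g_x,g_y\in C_c^\infty(\mathbb R)$. Write $\dot f_\theta=\partial_\theta f_\theta$. Since $f_{\pi/2}$ is an independent copy of $f_0$,

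$$\operatorname{Cov}\big(g_x(f(x)),g_y(f(y))\big)=-\int_0^{\pi/2}\mathbb E\big[g_y(f_0(y))\,g_x'(f_\theta(x))\,\dot f_\theta(x)\big]\,d\theta .$$

Fix $\theta>0$ and let $U=f_\theta(x)$, $V=f_0(y)$ and $Y=\dot f_\theta(x)$. The variable $Y$ is centered and independent of $U$, and $\operatorname{Cov}(V,Y)=-k_X(x,y)\sin\theta$. Conditionally on $U$, we regress $Y$ on $V$ and then integrate by parts:

$$\mathbb E[g_y(V)Y\mid U]=\frac{\operatorname{Cov}(V,Y)}{\operatorname{Var}(V\mid U)}\,\mathbb E\big[g_y(V)(V-\mathbb E[V\mid U])\mid U\big]=\operatorname{Cov}(V,Y)\,\mathbb E[g_y'(V)\mid U].$$

Therefore

$$\operatorname{Cov}\big(g_x(f(x)),g_y(f(y))\big)=k_X(x,y)\int_0^{\pi/2}\mathbb E[w_\theta(x)w_0(y)]\sin\theta\,d\theta .$$

Both sides are continuous in $g_x$ and $g_y$ for the first-order Sobolev norms of the two Gaussian marginals, and $C_c^\infty$ is dense in these spaces. For a regular link, the formula thus holds almost surely for almost all $(x,y)$. Integrating over $(x,y)$ proves the identity. Regularity justifies the use of Fubini's theorem.

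Since $\int_0^{\pi/2}\sin\theta\,d\theta=1$, it remains to bound $\mathbb E\langle w_0,w_\theta\rangle_X$. The upper bound in (4) is Cauchy–Schwarz. For the lower bound, let $\zeta_0,\zeta_1,\zeta_2$ be independent copies of $\zeta$. The pair $(f_0,f_\theta)$ has the same law as

$$\bar f+\sqrt{\cos\theta}\,\zeta_0+\sqrt{1-\cos\theta}\,\zeta_i,\qquad i=1,2 .$$

In this representation, the two weights are independent and identically distributed given $\zeta_0$. Jensen's inequality gives

$$\mathbb E\langle w_0,w_\theta\rangle_X=\mathbb E\,e\big(\mathbb E[w_0\mid\zeta_0],X\big)^2\ge e(\bar w,X)^2 .\qquad∎$$

## D. Proof of Theorem 1

We first solve the linear problem for piecewise constant weights. We then reduce the non-linear problem to it and optimize the number of nodes in each piece.

### D.1 The periodic problem

Let $Q$ be a cube of side $\ell$, and let $\psi=\sum_\eta\psi_\eta e^{\mathrm i\eta\cdot x}$ be $\ell$-periodic, with $\eta\in(2\pi/\ell)\mathbb Z^d$. Put

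$$|D|^t\psi=\sum_{\eta\ne0}|\eta|^t\psi_\eta e^{\mathrm i\eta\cdot x},\qquad|\psi|_t=\big\||D|^t\psi\big\|_{L^2(Q)} .$$

For $\ell=1$, the sum in (3) is $|1-\mu|_{-s}^2$, where $\mu$ is the periodic extension of $\sum a_i\delta_{x_i}$. By Hilbert space duality modulo constants, the minimum of $|1-\mu|_{-s}$ over the weights equals

$$\max\Big\{\int u:\ u\text{ periodic},\ |u|_s\le1,\ u(x_i)=0\text{ for all }i\Big\}. \tag{7}$$

For general $\ell$, the corresponding maximum is multiplied by $\ell^{s+d/2}$.

To see that $c_*>0$, partition $\Omega$ into at least $2n$ cubes of side $h\asymp n^{-1/d}$. The sum $u$ of the bumps of the empty cubes has $\int u\ge1/4$. As in (6), it has $|u|_s\le Ch^{-s}$. Hence $T(n)\ge cn^{-s/d}$.

The next lemma transfers rapidly oscillating periodic functions to $\mathbb R^d$.

**Lemma 3.** *Fix $\ell$ and $\chi\in C_c^\infty(\mathbb R^d)$. Let $(t,M,M_\infty)$ be either $(s,S^{-1/2},\sigma^{-1})$ or $(-s,S^{1/2},\sigma)$. Along any sequence of $\ell$-periodic $\psi$ such that $|\psi|_t$ is bounded and $\psi_\eta\to0$ for each $\eta$,*
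$$\big\|M(D)(\chi\psi)-M_\infty\,\chi\,|D|^t\psi\big\|_{L^2(\mathbb R^d)}\to0 .$$

*Proof.* Fix $K\ge1$. The contribution of the finitely many modes with $|\eta|\le K$ tends to zero. The remaining modes contribute a function with Fourier transform

$$\sum_{|\eta|>K}\hat\chi(\omega-\eta)\Big(\frac{M(\omega)}{|\eta|^t}-M_\infty\Big)\,|\eta|^t\psi_\eta .$$

By (1), the bracket is at most $C\langle\omega-\eta\rangle^s$ in modulus. It also tends to zero as $|\eta|\to\infty$, uniformly for bounded $|\omega-\eta|$. Since $\hat\chi$ decays rapidly, the coefficient of $|\eta|^t\psi_\eta$ is at most $\delta_K\langle\omega-\eta\rangle^{-d-1}$ in modulus, with $\delta_K\to0$. By Schur's test, the $L^2$ norm of the sum is at most $C\delta_K|\psi|_t$. Let $K\to\infty$. ∎

### D.2 Piecewise constant weights

Partition $\Omega$ into cubes $Q_1,\dots,Q_J$ of side $\ell$. The *grid of size $q$* in a cube is the union of the sets $Z(Q')$ over the finest partition into equal subcubes $Q'$ for which this union has at most $q$ points.

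**Lemma 4.** *Fix $\ell$ and $\delta\in(0,1)$. There is an $n_0$ with the following property. For integers $n_1,\dots,n_J\ge n_0$ and a weight $W=\sum_jW_j\mathbf 1_{Q_j}$, put*
$$\alpha_j=\ell^{s+d/2}n_j^{-s/d},\qquad B^2=\sum_jW_j^2\alpha_j^2 .$$

*(a) If a finite set $X$ has at most $n_j$ points in the interior of each $Q_j$, then $e(W,X)\ge(1-\delta)c_*\sigma B$.*

*(b) There is a set $X\subset\Omega$ of at most $\sum n_j$ points, not depending on $W$, with $e(W,X)\le(1+\delta)c_*\sigma B$.*

*Proof.* Fix a small $\epsilon>0$. Choose smooth cutoffs $0\le\chi_j\le1$, supported in the interior of $Q_j$, with

$$\|1-\chi_j\|_{L^2(Q_j)}\le\epsilon^{1+s/d}\ell^{d/2}.$$

Constants below do not depend on $\epsilon$. The terms $o(1)$ refer to $\min_jn_j\to\infty$. They are uniform in $X$ and $W$, because Lemma 3 applies to arbitrary sequences and $J$ is fixed.

(a) Regard $Q_j$ as a torus. Add the grid of size $\epsilon n_j$ to the points of $X$ in its interior. By (3) and (7), some periodic $u_j$ vanishes at all these points and satisfies

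$$|u_j|_s\le1,\qquad\int_{Q_j}u_j\ge c_*(1+\epsilon)^{-s/d}\alpha_j .$$

Applying (5) on the subcubes of the grid gives $\|u_j\|_{L^2(Q_j)}\le C\ell^s(\epsilon n_j)^{-s/d}$. Hence $\int\chi_ju_j\ge(c_*-C\epsilon)\alpha_j$, and every Fourier coefficient of $u_j$ tends to zero.

The function $u=\sum_jW_j\alpha_j\chi_ju_j$ vanishes on $X$, and $\int Wu\ge(c_*-C\epsilon)B^2$. The functions $\chi_j|D|^su_j$ have disjoint supports and $L^2$ norms at most one. Lemma 3 therefore gives $\|u\|_H\le(\sigma^{-1}+o(1))B$. By (2),

$$e(W,X)\ge\big(c_*-C\epsilon-o(1)\big)\sigma B .$$

(b) Fix a periodic rule $\mu$ with $q$ nodes and $q^{s/d}|1-\mu|_{-s}\le c_*+\epsilon$. Let $K_j$ be the largest integer with $qK_j^d\le(1-\epsilon)n_j$. Rescale $\mu$ to a measure $\mu_j$ with period $\ell/K_j$ and mean density one, and put $\psi_j=1-\mu_j$. Viewed as an $\ell$-periodic distribution, it satisfies

$$|\psi_j|_{-s}=\ell^{s+d/2}K_j^{-s}\,|1-\mu|_{-s}\le\big(c_*+C\epsilon+o(1)\big)\alpha_j .$$

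Each fixed Fourier coefficient of $\psi_j$ is eventually zero. Let $X$ consist of the atoms of $\mu_j$ in the interior of $Q_j$ and the grid of size $\epsilon n_j$ in $Q_j$, for all $j$.

The measure $\chi_j\psi_j$ equals $\chi_j\,dx$ minus point masses on $X$. The second line of (2), and Lemma 3 applied to $\psi_j/\alpha_j$, give

$$e\Big(\sum_jW_j\chi_j,X\Big)\le\Big\|\sum_jW_jS^{1/2}(D)(\chi_j\psi_j)\Big\|_{L^2}\le\big(c_*+C\epsilon+o(1)\big)\sigma B .$$

By Lemma 1(a), the rest of the weight satisfies

$$e\Big(W-\sum_jW_j\chi_j,X\Big)^2\le C\sum_jW_j^2\,\ell^{2s}(\epsilon n_j)^{-2s/d}\,\|1-\chi_j\|_{L^2(Q_j)}^2\le C\epsilon^2B^2 .$$

Both parts follow by taking $\epsilon$ small and then $n_0$ large. ∎

### D.3 Reduction to the linear problem

Fix $\varepsilon\in(0,1/4)$. The *pilot* is the grid of size $\varepsilon n$ in $\Omega$. Let $w^{(n)}$ be the conditional expectation of $w$ given the pilot values.

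We first show that $\|w-w^{(n)}\|_*\to0$. For almost every $x$, the variable $w(x)$ is a square-integrable function of $f(x)$. It can be approximated in $L^2$ by a bounded Lipschitz function of $f(x)$, and hence by the same function of the value at the nearest pilot node. Thus $\mathbb E(w(x)-w^{(n)}(x))^2\to0$. This quantity is at most $\mathbb E\,w(x)^2$, so dominated convergence applies.

Let $W$ be the function obtained by averaging $w^{(n)}$ over each cube $Q_j$. Averaging is a contraction for $\|\cdot\|_*$, and it converges strongly to the identity as $\ell\to0$. We can therefore fix $\ell$ so that, for all large $n$,

$$\|w-W\|_*\le\varepsilon^{1+s/d}. \tag{8}$$

Consider any design whose nodes include the pilot. The weight $W$ is determined by its data, so

$$\|\bar w-W\|_*=\big\|\mathbb E[w-W\mid\mathcal D]\big\|_*\le\varepsilon^{1+s/d}.$$

Lemma 1(a) gives $e(\cdot,X)\le C(\varepsilon n)^{-s/d}\|\cdot\|_{L^2}$. We may thus replace both weights in (4) by $W$:

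$$\Big|\big(\mathbb E\operatorname{Var}(I\mid\mathcal D)\big)^{1/2}-\big(\mathbb E\,e(W,X)^2\big)^{1/2}\Big|\le C\varepsilon\,n^{-s/d}. \tag{9}$$

Here $C$ does not depend on $\varepsilon$, $\ell$ or the design.

Since $p<1$, each functional $A_\bullet^p$ is subadditive. Also $A_\bullet\le\|\cdot\|_*$ by Jensen's inequality. So (8) implies

$$\big|A_\bullet(W)^p-A_\bullet(w)^p\big|\le\varepsilon^p. \tag{10}$$

Finally, take $n_0$ from Lemma 4 with $\delta=\varepsilon$. Given numbers $n_j$, define the node density $\lambda=n_j/(n\ell^d)$ on $Q_j$. With $\beta=2s/d$, the quantity in Lemma 4 becomes

$$B^2=n^{-\beta}\int W^2\lambda^{-\beta}. \tag{11}$$

### D.4 Lower bounds

Take a design with budget $n$ and add the pilot, which does not increase the error. Let $n_j$ be $n_0$ plus the number of nodes in the interior of $Q_j$. For large $n$ we have $\int\lambda\le1+2\varepsilon$. In the sequential case, this bound holds in expectation.

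Since $p(1+\beta)=2$, Hölder's inequality gives, on any measure space and for $a\ge0$,

$$\int a^2\lambda^{-\beta}\ge\Big(\int a^p\Big)^{2/p}\Big(\int\lambda\Big)^{-\beta}.$$

We apply it in a different way for each class.

- In the non-adaptive case, $\lambda$ is deterministic, and we use $a=(\mathbb EW^2)^{1/2}$ on $\Omega$.
- In the adaptive case, we use $a=|W|$ on $\Omega$ for each realization and then take expectations.
- In the sequential case, we use $a=|W|$ on the product of $\Omega$ and the probability space.

In each case,

$$\mathbb E\int W^2\lambda^{-\beta}\ge(1+2\varepsilon)^{-\beta}A_\bullet(W)^2 .$$

Lemma 4(a), (9) and (11) now give

$$n^{s/d}r_n^\bullet\ge(1-\varepsilon)(1+2\varepsilon)^{-s/d}\,c_*\sigma A_\bullet(W)-C\varepsilon .$$

Use (10), let $n\to\infty$, and then let $\varepsilon\to0$.

### D.5 Upper bounds

In the three cases, respectively, define

$$\lambda^\circ=\frac{(\mathbb EW^2)^{p/2}}{\int(\mathbb EW^2)^{p/2}},\qquad\lambda^\circ=\frac{|W|^p}{\int|W|^p},\qquad\lambda^\circ=\frac{|W|^p}{\int\mathbb E|W|^p},$$

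with $\lambda^\circ=1$ if the denominator vanishes. Let $\lambda_j^\circ$ be its value on $Q_j$, and set

$$n_j=n_0+\big\lceil(1-2\varepsilon)\,n\,\ell^d\lambda_j^\circ\big\rceil .$$

Evaluate the pilot and then the set from Lemma 4(b). The second stage is deterministic in the first case and depends only on the pilot values in the other two. For large $n$, the number of evaluations is at most $(1-\varepsilon)n+J(n_0+1)\le n$. In the third case this holds in expectation. Each design therefore belongs to the required class.

Since $\lambda\ge(1-2\varepsilon)\lambda^\circ$, substitution gives

$$\mathbb E\int W^2\lambda^{-\beta}\le(1-2\varepsilon)^{-\beta}A_\bullet(W)^2 .$$

By Lemma 4(b), (9) and (11),

$$n^{s/d}r_n^\bullet\le(1+\varepsilon)(1-2\varepsilon)^{-s/d}\,c_*\sigma A_\bullet(W)+C\varepsilon .$$

Use (10), let $n\to\infty$, and then let $\varepsilon\to0$. Letting $\varepsilon$ decrease slowly enough with $n$ gives a single sequence of two-stage designs that attains the limit. ∎

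## E. Proof of Theorem 2

### E.1 Smoothing and moment bounds

Constants in this appendix may depend on $\tau$. Replace the threshold by the ramp that rises linearly from $0$ at $\tau-\delta$ to $1$ at $\tau+\delta$. This link is regular, with weight

$$w(x)=\frac1{2\delta}\mathbf 1\{|f(x)-\tau|\le\delta\}.$$

Its integral $I_\delta$ tends to $I$ in $L^2$ as $\delta\to0$. The errors of any design for $I$ and for $I_\delta$ differ by at most $\|I-I_\delta\|_{L^2}$. It therefore suffices to prove, for each $n$, bounds that hold uniformly for all small $\delta$.

For a cube $Q\subset\Omega$ of side $h$, with $\delta\le h^\kappa$, put

$$L_Q=\int_Qw,\qquad\Delta_Q=h^{-\kappa}\,|f(x_Q)-\tau| .$$

**Lemma 5.** *For $x\in Q$, $t>0$ and $q\ge0$,*
$$c\le\mathbb E\,w(x)\le C,\qquad\mathbb E[w(x)\Delta_Q]\le C,\qquad\mathbb P(\Delta_Q\le t)\le Cth^\kappa, \tag{12}$$
$$\mathbb E\big[L_Q^2\Delta_Q^q\big]\le C_q\,h^{2d-\kappa}. \tag{13}$$

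*Proof.* The first and third bounds in (12) follow from the $\mathcal N(0,v)$ density. For $|z|\le\sqrt d$, assumption (1) and $\nu\ne1$ give

$$v-k(z)=(2\pi)^{-d}\int_{\mathbb R^d}(1-\cos\omega\cdot z)S(\omega)\,d\omega\asymp|z|^{2\kappa},\qquad v+k(z)\ge c .$$

Hence the density of $(f(x),f(y))$ is at most $C|x-y|^{-\kappa}e^{-R^2/2}$, where $R$ is the Mahalanobis norm of its argument.

The increment $f(x_Q)-f(x)$ has standard deviation at most $Ch^\kappa$. Regress it on $(f(x),f(y))$. Its conditional mean is at most $Ch^\kappa R$ in modulus, and its conditional standard deviation is at most $Ch^\kappa$. On the event $w(x)\ne0$ we have $|f(x)-\tau|\le h^\kappa$, and therefore

$$\mathbb E\big[\Delta_Q^q\mid f(x),f(y)\big]\le C_q(1+R)^q .$$

As a function of the two values $f(x)$ and $f(y)$, the product $w(x)w(y)$ has Lebesgue integral one. Since $(1+R)^qe^{-R^2/2}$ is bounded,

$$\mathbb E\big[w(x)w(y)\Delta_Q^q\big]\le C_q|x-y|^{-\kappa}.$$

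Integrating over $Q\times Q$ gives (13), because $\kappa<d$. Regressing on $f(x)$ alone gives the second bound in (12). ∎

### E.2 Upper bounds

Suppose that the data of a design determine a partition into cubes whose grids $Z(Q)$ have all been evaluated. Lemmas 1(a) and 2 then give

$$\mathbb E\operatorname{Var}(I_\delta\mid\mathcal D)\le C\,\mathbb E\sum_Qh_Q^{2\nu}L_Q^2. \tag{14}$$

For the uniform partition with $h\asymp n^{-1/d}$, (13) with $q=0$ bounds this by $Ch^{2s-\kappa}$. This is the non-adaptive upper bound.

For the sequential bound, fix a depth $K$ and put

$$h_j=2^{-j},\qquad a=\frac{d-\kappa}2,\qquad t_j=2^{a(K-j)}\qquad(0\le j\le K).$$

Start from the cube $\Omega$. On visiting a cube $Q$ of side $h_j$, evaluate $f$ on $Z(Q)$, which contains $x_Q$. If $j<K$ and $\Delta_Q\le t_j$, visit the $2^d$ dyadic children of $Q$. Otherwise $Q$ is a leaf. By (12),

$$\mathbb EN\le C+C\sum_{j<K}t_jh_j^{\kappa-d}\le Ch_K^{\kappa-d}.$$

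The leaves partition $\Omega$, and a leaf at level $j<K$ has $\Delta_Q>t_j$. Take $\delta\le h_K^\kappa$, and choose $q$ with $qa>2s-\kappa$. Apply (13) with this $q$ at the levels $j<K$, and with exponent zero at level $K$. The right side of (14) is then at most

$$C\sum_{j\le K}h_j^{2s-\kappa}\,t_j^{-q}\le Ch_K^{2s-\kappa}.$$

We can choose $K$ with $\mathbb EN\le n$ and $h_K\asymp n^{-1/(d-\kappa)}$, which gives the claim.

### E.3 Lower bounds

Take any design, with $N$ evaluations. Partition $\Omega$ into cubes of side $h$, to be chosen below, and let $\delta\le h^\kappa$. Add all corners $x_Q$ to the design. This does not increase the error, and at most $N$ cubes are non-empty.

Put $B_Q=\int b_Qw$, so that $0\le B_Q\le L_Q$, and let $\bar B_Q=\mathbb E[B_Q\mid\mathcal D]$. Lemmas 1(b) and 2 give

$$\mathbb E\operatorname{Var}(I_\delta\mid\mathcal D)\ge c\,h^{2\nu}\,\mathbb E\sum_{Q\ \rm empty}\bar B_Q^2. \tag{15}$$

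By (12), there is a constant $c_0>0$ with $\mathbb E\sum_QB_Q\ge3c_0$. Call $Q$ *near* if $\Delta_Q\le t$. Again by (12), the cubes that are not near contribute at most $C/t$ to this expectation. Fix $t$ so that $C/t\le c_0$. The expected number of near cubes is then at most $Ch^{\kappa-d}$.

For a non-adaptive design, the non-empty cubes contribute at most $Cnh^d$. For a sequential design, Cauchy–Schwarz and (13) bound their contribution by

$$(\mathbb EN)^{1/2}\Big(\sum_Q\mathbb EL_Q^2\Big)^{1/2}\le C\big(nh^{d-\kappa}\big)^{1/2}.$$

Choose $h\asymp n^{-1/d}$ in the first case and $h\asymp n^{-1/(d-\kappa)}$ in the second, so that this contribution is at most $c_0$.

Whether a cube is near and empty is determined by the data. Consequently,

$$c_0\le\mathbb E\sum_{Q\ \rm near,\ empty}\bar B_Q\le\big(Ch^{\kappa-d}\big)^{1/2}\Big(\mathbb E\sum_{Q\ \rm empty}\bar B_Q^2\Big)^{1/2}.$$

With (15), the squared error is at least $ch^{2\nu+d-\kappa}=ch^{2s-\kappa}$. ∎

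## F. Proofs of the corollaries

### F.1 Proof of Corollary 1

Jensen's inequality gives $A_{\rm seq}\le A_{\rm ada}$. Minkowski's integral inequality in $L^{2/p}(\mathbb P)$ gives

$$A_{\rm ada}^p=\Big\|\int|w(x)|^p\,dx\Big\|_{2/p}\le\int\big\||w(x)|^p\big\|_{2/p}\,dx=A_{\rm non}^p .$$

If $|g'|$ is constant, then $|w|$ is deterministic and the three constants agree.

Conversely, suppose that equality holds and that $g'$ is not zero almost everywhere. The space $L^{2/p}$ is strictly convex. So for almost every $x$ with $\rho(x)>0$, the variables $|w(x)|^p$ are positive multiples of a single random variable. For two distinct such points, $(f(x),f(y))$ has a positive density on $\mathbb R^2$. It follows that $|g'(t)|$ is a fixed multiple of $|g'(t')|$ for almost all pairs $(t,t')$. Hence $|g'|$ is constant almost everywhere.

Let $Z$ be standard normal, with density $\phi$. For $m=0$, the gain is $\|g'(\sqrt vZ)\|_2/\|g'(\sqrt vZ)\|_p$. The table follows from

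$$\mathbb E|Z|^q=\frac{2^{q/2}\,\Gamma(\frac{q+1}2)}{\sqrt\pi},\qquad\mathbb E\,e^{q\sqrt vZ}=e^{q^2v/2},\qquad\mathbb E\,\phi(\sqrt vZ)^q=\frac{(2\pi)^{-q/2}}{\sqrt{1+qv}} .$$

For the square link with a general mean, consider

$$F(a)=\frac d{da}\,\mathbb E\log|a+Z|=\int_0^\infty\frac{\phi(t-a)-\phi(t+a)}t\,dt .$$

It satisfies $F'+aF=1$ and $F(0)=0$. The function $G(a)=a/(1+a^2)$ satisfies $G'+aG=(1+a^4)/(1+a^2)^2\le1$ and $G(0)=0$. Thus $G\le F$ on $[0,\infty)$. The even function $\frac12\log(1+a^2)-\mathbb E\log|a+Z|$ is therefore largest at $a=0$, where it equals $(\gamma+\log2)/2$. By Jensen's inequality,

$$\|a+Z\|_2\le\sqrt2\,e^{\gamma/2}\exp\big(\mathbb E\log|a+Z|\big)\le\sqrt2\,e^{\gamma/2}\,\|a+Z\|_p .$$

Apply this with $a=m(x)/\sqrt v$, multiply by $2\sqrt v\,\rho(x)$, take $p$-th powers and integrate.

Finally, Minkowski's inequality in $L^{1/p}(\mathbb P)$ gives $A_{\rm ada}^{2p}\le\iint(\mathbb E|w(x)w(y)|)^p\,dx\,dy$. For $g(t)=e^{at}$, $m=0$ and $\rho=1$, this reads

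$$\big(A_{\rm ada}/A_{\rm non}\big)^{2p}\le\iint e^{-pa^2(v-k(x-y))}\,dx\,dy .$$

The right side tends to zero as $a\to\infty$, since $k(z)<v$ for $z\ne0$. ∎

### F.2 Proof of Corollary 2

(a) Let $\tilde f$ be an independent copy of $f$. For $0<a<1$, put

$$f^a=af+\sqrt{1-a^2}\,\tilde f,\qquad g_a(t)=\mathbb E\,g\big(at+\sqrt{(1-a^2)v}\,Z\big).$$

Apply a non-adaptive estimator for the link $g$ to $f^a$, and average it over $\tilde f$. The result depends only on the values of $f$ at the same nodes. By Jensen's inequality, it estimates $\int g_a(f)$ with no larger error. Thus $r_n^{\rm non}(g)\ge r_n^{\rm non}(g_a)$.

Let $\hat g_j$ be the coefficients of $g(\sqrt v\,\cdot)$ in the orthonormal Hermite basis. The link $g_a$ is regular, and Theorem 1 gives

$$\liminf_{n\to\infty}n^{s/d}r_n^{\rm non}(g)\ge c_*\sigma\Big(\frac1v\sum_jj\,a^{2j}\hat g_j^2\Big)^{1/2}.$$

The series $\sum_jj\hat g_j^2$ is finite exactly when $g$ agrees almost everywhere with a regular link. Let $a\to1$.

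(b) Running two designs in succession shows that, in each class,

$$r_{n+n'}(I_1\pm I_2)\le r_n(I_1)+r_{n'}(I_2).$$

Let $I_1=\int f$ and let $I_2$ be the volume of $\{f>0\}$, so that $I=I_1+I_2$.

In the sequential class, Theorem 2 gives $r_{\varepsilon n}(I_2)=o(n^{-s/d})$ for each $\varepsilon>0$. Applying the inequality to $I=I_1+I_2$ and to $I_1=I-I_2$ shows that $I$ and $I_1$ have the same limiting constant. By Theorem 1, it is $c_*\sigma$.

In the non-adaptive class, $r_n(I_1)$ is of smaller order than $r_n(I_2)$. Applying the inequality to $I=I_1+I_2$ and to $I_2=I-I_1$ shows that $I$ has the same rate as $I_2$. ∎
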